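\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[left=1.3in,right=1.3in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\var}{\mathit{var}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Solve}{\textsc{Solve}}

\title{When Is Counting Easy for Resolution?\\
\large Quasi-Polynomial Refutations for Formulas of Small Link-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The models of a hitting formula can be counted in closed form. Peitl and
Szeider asked whether this global counting argument is hard for resolution,
and Filmus et al.\ showed that quasi-polynomial refutations always exist.
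What happens when hitting formulas are glued together along a tree, or mixed
with formulas that are easy for some other reason?

We introduce the \emph{link-width} of a CNF formula, which is at most one for
hitting formulas. We prove that every unsatisfiable formula with $m$ clauses
and link-width at most $k\geq1$ has a resolution refutation of length
$m^{O(k\log^2m)}$. Given a formula with $n$ variables and a decomposition of
width $k\geq1$, a deterministic algorithm finds a model or a refutation in time
$(mn)^{O(k\log m\log n)}$. Length $(m/k)^{\Omega(k)}$ can be necessary.

We obtain quasi-polynomial refutations whenever the conflict graph is chordal,
or more generally has bounded induced matching treewidth. We also obtain them
whenever all subformulas have polynomial rank, or polynomial-size structured
DNNFs, with respect to one common tree of variables. These bounds remain true
after an arbitrary hitting formula is added.
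\end{abstract}

\section{Introduction}

A CNF formula is \emph{hitting} if any two of its clauses contain a
complementary pair of literals. No assignment falsifies two such clauses, so
the models can be counted by one subtraction per clause~\cite{Iwama}.
Resolution often struggles with counting, and this led Peitl and
Szeider~\cite{PS} to ask how hard hitting formulas are for it. Filmus, Hirsch,
Riazanov, Smal, and Vinyals~\cite{FHRSV} proved that an unsatisfiable hitting
formula with $m$ clauses has a tree-like refutation of length $m^{O(\log^2m)}$.
They also obtained quasi-polynomial bounds when each assignment falsifies a
bounded number of clauses. More recently, Braulov, Filmus, and
Smal~\cite{BFS} found polynomial refutations of hitting formulas in
Nullstellensatz with dual variables.

Behind the question of Peitl and Szeider lies a broader one. Hitting formulas
are building blocks of larger tractable classes~\cite{NRS,GS}, and they are one
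of many classes whose models can be counted efficiently. Must such classes have
short refutations?

The known upper bounds come from two rather different arguments. The first
needs many clashes. It finds a short clause that clashes with a large part of
the formula, and branches on one of its variables. This works for hitting
formulas and for monotone duality~\cite{EH,FK,FHRSV}. The second argument needs
few interactions, and runs dynamic programming along a
decomposition~\cite{AR,CL}. The two do not combine in any obvious way. If we
add a hitting formula to a formula of small treewidth, all short clauses may
belong to the sparse part, while the hitting part destroys every small
separator.

We prove one bound that covers both situations and their mixtures. Split the
variables in two. A \emph{link} consists of a clause that has a clash on each
side of the split, together with two clauses witnessing these clashes.
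\emph{Link-width} measures how many links cross the cuts of a tree of variables,
where we count only links that do not clash with each other
(Definition~\ref{def:width}). Any number of pairwise clashing clauses thus
costs no more than a single clause.

\begin{theorem}\label{thm:main}
Let $F$ be a formula with $m$ clauses and $n\geq1$ variables that has a vtree
of width $k$, and let $d=63k\log(m+1)\log n$. If $F$ is unsatisfiable, it has a
resolution refutation of length at most $(8mn^2)^{d+1}$. Given $F$ and the
vtree, a deterministic algorithm finds a model or such a refutation in time
$(8mn^2)^{O(d+1)}$.
\end{theorem}

The theorem has two kinds of consequences. The first concerns gluing. Hitting
formulas glued along a tree, that is, formulas with a chordal conflict graph,
have link-width at most one. Link-width is also bounded in terms of the
treewidth of the conflict graph or the consensus graph~\cite{GS}, the Hermitian
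rank~\cite{GK}, and the clique-width or mim-width of the incidence
graph~\cite{STV}. Adding a hitting formula raises it by at most one. For some
of these classes, such as bounded incidence treewidth, specialised methods give
better bounds. For others, including chordal conflict graphs and the mixture
described above, we know of no earlier subexponential bound on resolution
length.

The second consequence concerns counting. Iwama's argument applies to every
subformula of a hitting formula, and shows that its truth table has small rank
under every split of the variables. We show that this property alone, even
along a single tree of variables, forces quasi-polynomial refutations
(Corollary~\ref{cor:counting}). So no counting argument of this kind can lead
to exponential hardness for resolution.

The main new step of the proof is to let different parts of the variable set
reason under different, possibly contradictory, assumptions, and to advance all
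parts in one recursive call. We borrow three ingredients. Splitting a clause in
two and using the half with more clashes is familiar from the clique versus
independent set protocol of Yannakakis~\cite{Yan}. Removing a literal from all
clauses by recursive calls follows algorithms for monotone
duality~\cite{FK,BM}. Measuring progress by the number of surviving small
subgraphs comes from algorithms for independent sets~\cite{PPR}; see
also~\cite{BKR}.

\section{Preliminaries}

We assume familiarity with tree decompositions. A set of disjoint edges of a
graph is an \emph{induced matching} if no further edge joins two of them.
Logarithms are binary.

\subsection{Formulas}

A \emph{clause} is a finite set of literals without a complementary pair, and a
\emph{formula} is a finite set of clauses. Its subsets are its
\emph{subformulas}, and $\bot$ is the empty clause. For a set $P$ of literals,
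$\n P$ is the set of their complements, and $P|W$ is the set of literals of $P$
whose variables lie in $W$.

We identify a partial assignment $\rho$ with the set of literals it makes true.
If $\rho$ does not satisfy the clause $C$, we put $C[\rho]=C\setminus\n\rho$.
The \emph{restriction} $F[\rho]$ consists of the clauses $C[\rho]$ for all
$C\in F$ not satisfied by $\rho$.

Two clauses \emph{clash on} a variable if they contain it with opposite signs.
The \emph{conflict graph} of $F$ has vertex set $F$ and joins the clauses that
clash. We write $N[C]$ for the set consisting of $C$ and its neighbours. The
\emph{consensus graph} is the complement of the conflict graph. The
\emph{incidence graph} joins each clause to its variables.

A \emph{vtree} on a finite set is a rooted tree whose leaves are the elements
of the set and whose inner nodes have two children each. We identify a node
with the set of leaves below it, and denote the children of an inner node $U$
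by $U'$ and $U''$. A vtree of $F$ is a vtree on its set $\var(F)$ of variables.

\subsection{Resolution Refutations}

The \emph{resolvent} of two clauses $C\ni\ell$ and $D\ni\n\ell$ with no other
clash is $(C\cup D)\setminus\{\ell,\n\ell\}$. A \emph{derivation} from $F$ is a
sequence of clauses, each a member of $F$ or a resolvent of two earlier ones.
It is a \emph{refutation} if it ends in $\bot$. We write $h(F)$ for the length
of a shortest refutation.

Any refutation of $F[\tau]$ can be \emph{lifted} by putting the deleted
literals back. This gives a derivation from $F$ of a subclause of $\n\tau$,
with the same number of resolution steps.

\section{Link-Width}

\begin{definition}\label{def:width}
Let $X$ and $Y$ be disjoint sets of variables of $F$. A \emph{link} between $X$
and $Y$ is a set $\{C,D,E\}\subseteq F$, possibly with $D=E$, such that $C$
clashes with $D$ on a variable of $X$ and with $E$ on a variable of $Y$. We
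call $C$ its \emph{centre}. A \emph{bundle} between $X$ and $Y$ is a set of
disjoint links between $X$ and $Y$ such that no two clauses from different
links clash.

The \emph{width} of a vtree of $F$ is the largest size of a bundle between $X$
and $\var(F)\setminus X$, over all nodes $X$. The \emph{link-width} of $F$ is
the smallest width of a vtree of $F$.
\end{definition}

Deleting clauses, and pruning unused variables from the vtree, does not
increase the width.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item If the conflict graph of $F$ has no induced matching with more than $k$
edges, then every vtree of $F$ has width at most $k$.
\item If $H$ is hitting, then the link-width of $F\cup H$ exceeds that of $F$
by at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Taking one edge from each link of a bundle gives an induced matching.

(b) Attach any new variables above the root of a vtree of $F$. At most one link
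of a bundle contains a clause of $H$, and the other links form a bundle in $F$.
\end{proof}

\begin{example}\label{ex:dense}
Part (a) applies with $k=1$ to hitting formulas and to formulas with a complete
multipartite conflict graph. The bipartite case already includes monotone
duality testing~\cite{GK}. It applies with $k=t+1$ if the consensus graph has
treewidth $t$, since pairwise non-clashing clauses form a clique of that graph.
It also applies with $k$ equal to the Hermitian rank, the larger of the numbers
of positive and of negative eigenvalues of the matrix that counts clashes
between clauses. Indeed, an induced matching with $r$ edges gives a principal
submatrix with $r$ positive eigenvalues.
\end{example}

\subsection{Gluing Along a Tree}

A graph has \emph{induced matching treewidth} at most $k$ if it has a tree
decomposition in which no bag meets more than $k$ edges of any induced
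matching. This parameter is due to Yolov~\cite{Yolov}. It is at most the
treewidth plus one. It is at most one for chordal graphs, whose bags can be
taken to be cliques. In a conflict graph, cliques are hitting formulas.

\begin{lemma}\label{lem:tree}
The link-width of $F$ is at most the induced matching treewidth of its conflict
graph.
\end{lemma}
\begin{proof}
Fix a tree decomposition witnessing the value $k$. The bags that meet a given
edge of the conflict graph form a subtree. Consider two edges $C_1D_1$ and
$C_2D_2$ with $x\in C_1\cap C_2$ and $\n x\in D_1\cap D_2$. Their subtrees
intersect, because $C_1$ and $D_2$ are adjacent. By the Helly property of
subtrees, there is a bag $B_x$ that meets every edge whose ends clash on $x$.
If there is no such edge, choose $B_x$ arbitrarily.

Attach each variable $x$ as a leaf at $B_x$. Root the tree, make it binary by
duplicating bags, delete the branches without variables, and suppress nodes
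with one child. For each node $X$ of the resulting vtree, there is a bag $B$ of
the original decomposition that lies on the path from $B_x$ to $B_y$ for all
$x\in X$ and $y\notin X$.

A link between $X$ and its complement is connected and meets two such bags
$B_x$ and $B_y$. Hence it contains an edge that meets $B$. For the links of a
bundle these edges form an induced matching, so there are at most $k$ of them.
\end{proof}

A graph has \emph{sim-width} at most $k$ if there is a vtree on its vertices
such that, for each node, at most $k$ edges of any induced matching join that
node to its complement~\cite{KKST}. Bounded treewidth, clique-width, or
mim-width each imply bounded sim-width.

\begin{lemma}\label{lem:incidence}
The link-width of $F$ is at most the sim-width of its incidence graph.
\end{lemma}
\begin{proof}
Take an optimal vtree for the incidence graph and prune the clauses from it.
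Consider a bundle across one of its cuts, with centres $C_1,\dots,C_r$. In the
corresponding cut of the incidence graph, one of the two clashing variables of
the $i$-th link, say $z_i$, lies on the side opposite to $C_i$. The variable
$z_i$ occurs with both signs in the $i$-th link, so it occurs in no other link.
Thus the edges $C_iz_i$ form an induced matching across the cut.
\end{proof}

\subsection{Counting and Compilation}

For $G\subseteq F$ and $X\subseteq\var(F)$, let $M_X(G)$ be the truth table of
$G$, written as a $0/1$ matrix. Its rows are the assignments to $X$ and its
columns are the assignments to $\var(F)\setminus X$.

\begin{lemma}\label{lem:rank}
If $F$ has a bundle of size $r$ between $X$ and $\var(F)\setminus X$, then
there is $G\subseteq F$ such that $M_X(G)$ has rank at least $2^r$ over every
field, and at least $2^r$ all-one submatrices are needed to cover its ones.
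\end{lemma}
\begin{proof}
Let $G$ consist of the centres $C_1,\dots,C_r$. Let $a_i,b_i\in C_i$ be the
clashing literals inside and outside $X$, respectively. As in the previous
proof, their variables occur in no other centre. The centres do not clash, so
we can falsify all their remaining literals at once. What is left is
\[
  (a_1\lor b_1)\land\dots\land(a_r\lor b_r).
\]
Hence $M_X(G)$ contains the $r$-th Kronecker power of
$\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, which is
invertible. Moreover, no all-one submatrix contains two of the $2^r$ entries at
which exactly one of $a_i,b_i$ is true for every $i$.
\end{proof}

\section{Computing Short Refutations}

In this section we prove Theorem~\ref{thm:main}. Fix $F$ and a vtree of width
$k$.

We first make the vtree shallow. Given a set $U$ of at least two variables,
walk down from the root, always to a child containing most variables of $U$.
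Stop at the first node $X$ with $|U\cap X|\leq2|U|/3$. Both $U\cap X$ and
$U\setminus X$ then have at most $2|U|/3$ elements, and every bundle between
them has size at most $k$. Splitting recursively from $U=\var(F)$ gives a vtree
with the following properties:
\begin{itemize}
\item every variable lies in at most $\log n/\log(3/2)$ inner nodes;
\item for every inner node $U$, every bundle between $U'$ and $U''$ has size at
most $k$.
\end{itemize}
From now on, all nodes belong to this new vtree.

\subsection{Heavy Clauses}

Let $\rho$ be a partial assignment. A clause of $F$ is \emph{live} if $\rho$
does not satisfy it, and a variable or literal is \emph{free} if $\rho$ does
not assign it. Two live clauses can clash only on free variables.

For an inner node $U$, let $\BB_U(\rho)$ be the set of bundles between $U'$ and
$U''$ all of whose clauses are live. It contains the empty bundle, and it can
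only shrink when $\rho$ is extended. There are at most $m^3$ links, so
\begin{equation}\label{eq:range}
  1\leq|\BB_U(\rho)|\leq(m+1)^{3k}.
\end{equation}
A set of clauses \emph{meets} a bundle if it intersects one of its links. A
live clause $C$ is \emph{heavy at} $U$ if $N[C]$ meets at least a sixth of the
bundles in $\BB_U(\rho)$. Otherwise it is \emph{light at} $U$. It
\emph{straddles} $U$ if all its free variables lie in $U$ and each of $U',U''$
contains one of them.

A heavy clause lets us destroy many bundles, however it is cut in two.

\begin{lemma}\label{lem:heavy}
Let $C$ be heavy at $U$, let $C[\rho]=P\cup Q$, and let $t\in C[\rho]$. Then one
of the assignments $\tau\in\{\n P,\n Q,\{t\}\}$ satisfies
\begin{equation}\label{eq:progress}
  |\BB_U(\rho\cup\tau)|\leq\tfrac{17}{18}\,|\BB_U(\rho)|.
\end{equation}
\end{lemma}
\begin{proof}
Every live neighbour of $C$ is satisfied by $\n P$ or by $\n Q$, and $C$ is
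satisfied by $\{t\}$. So every bundle in $\BB_U(\rho)$ met by $N[C]$ is
destroyed by one of the three assignments.
\end{proof}

A light clause that straddles a node leads us to heavy ones.

\begin{lemma}\label{lem:light}
Let $C$ be a live clause that straddles $U$ and is light at $U$. Then there is
$\ell\in C[\rho]$ such that every live clause containing $\n\ell$ is heavy at
$U$.
\end{lemma}
\begin{proof}
Choose $a\in C[\rho]|U'$ and $b\in C[\rho]|U''$. If neither can serve as
$\ell$, there are live clauses $D\ni\n a$ and $E\ni\n b$ that are light at $U$.
Then $L=\{C,D,E\}$ is a link, and $N[C]\cup N[D]\cup N[E]$ meets fewer than
half of the bundles in $\BB_U(\rho)$. But adding $L$ maps the bundles that this
set does not meet injectively to bundles that it does meet, a contradiction.
\end{proof}

\subsection{Cells}

The algorithm tries to extend $\rho$ to a model of $F$. It divides the
variables into cells and gives each cell its own formula, which records what
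has been derived under the assumptions of that cell.

\begin{definition}
A \emph{state} consists of a partial assignment $\rho$, a set $\WW$ of nodes
that partition $\var(F)$, called \emph{cells}, and a formula $\Phi_W$ for each
$W\in\WW$. A clause $P$ on free variables is \emph{known} if, for some cell
$W$, the formula $\Phi_W$ contains a subclause of $P|W$. The state is
\emph{valid} if $C[\rho]$ is known for every live clause $C$.
\end{definition}

The formula $\Phi_W$ may also mention variables that are assigned or lie
outside $W$. We require no consistency between the formulas of different cells,
and we never resolve a clause of one with a clause of another. A cell is
\emph{inner} if it is an inner node.

The procedure \Solve{} takes a valid state. It returns either an assignment
satisfying $F$, or a cell $W$ of its input together with a refutation of the
input formula $\Phi_W$. We start it with $\rho=\emptyset$, the single cell
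$\var(F)$, and the formula $F$. This state is valid, and the output is a model
or a refutation of $F$.

Each invocation works on its own copy of the state. Whenever it adds a clause
to the formula of a cell, it keeps a derivation of that clause from the input
formula of the input cell containing that cell. It repeatedly applies the first
applicable rule out of five. The first four involve no recursion.

\begin{description}
\item[Stop.] If no clause is live, return $\rho$. If $\bot\in\Phi_W$ for some
cell $W$, return the input cell containing $W$ and the derivation of $\bot$.

\item[Propagate.] Suppose a unit clause $\{\ell\}$ is known. It then belongs to
$\Phi_W$, where $W$ is the cell of its variable. For each live $C$ such that
$C[\rho]\setminus\{\n\ell\}$ is not known, validity provides a subclause of
$C[\rho]|W$ in $\Phi_W$ that contains $\n\ell$. Add its resolvent with
$\{\ell\}$ to $\Phi_W$. Then add $\ell$ to $\rho$.

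\item[Assign.] If $\ell$ is a free literal and $C[\rho]\setminus\{\n\ell\}$ is
known for every live $C$, add $\ell$ to $\rho$. Leave the formulas unchanged.

\item[Split.] Suppose $W$ is an inner cell and, for every live $C$, one of the
clauses $C[\rho]|W'$ and $C[\rho]\setminus(C[\rho]|W')$ is known. Replace $W$
by $W'$ and $W''$, and give each a copy of $\Phi_W$.
\end{description}

These rules preserve validity. In Propagate and Assign, all clauses
$C[\rho]\setminus\{\n\ell\}$ are known by the time $\ell$ is added. In Split,
each live clause is covered by another cell, or by a clause of $\Phi_W$ that
lies within one child of $W$.

\subsection{Probes}

When these rules get stuck, we need new clauses. The \emph{candidates} are
\begin{itemize}
\item the unit clauses on free variables;
\item the clauses $C[\rho]\setminus\{\ell\}$, for live $C$ and
$\ell\in C[\rho]$;
\item the clauses $C[\rho]|W'$ and $C[\rho]\setminus(C[\rho]|W')$, for live $C$
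and inner cells $W$.
\end{itemize}
There are at most $n/2$ inner cells, and so at most $2n+mn+mn\leq4mn$
candidates. A \emph{probe} at an inner node $U$ is an assignment $\tau$ to free
variables of $U$ such that $\n\tau$ is a candidate, $\n\tau$ is not known, and
\eqref{eq:progress} holds.

The next lemma is the heart of the proof. It provides a probe above
\emph{every} inner cell.

\begin{lemma}\label{lem:probe}
Suppose that none of the four rules applies to a valid state. Then there is an
inner cell, and every inner cell is contained in a node that has a probe.
\end{lemma}
\begin{proof}
Some clause is live, while neither $\bot$ nor any unit clause is known. By
validity, some cell has at least two variables.

Now let $W$ be any inner cell. We will find a node $U\supseteq W$ and a live
clause $T$ such that
\begin{enumerate}[(i)]
\item $T$ is heavy at $U$, and all its free variables lie in $U$;
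\item $T[\rho]=P\cup Q$ for two candidates $P$ and $Q$ that are not known.
\end{enumerate}
The clause $T[\rho]$ is known and hence nonempty. As no unit clause is known,
Lemma~\ref{lem:heavy} then gives a probe at $U$.

\textbf{Case 1:} some node containing $W$ is straddled by a live clause that is
light at that node. Let $U_0$ be the largest such node, and take the literal
$\ell$ from Lemma~\ref{lem:light}. Since Assign does not apply, there is a live
clause $T$ such that $P=T[\rho]\setminus\{\n\ell\}$ is not known. By validity
$\n\ell\in T[\rho]$, so $T$ is heavy at $U_0$, and (ii) holds with
$Q=\{\n\ell\}$.

If all free variables of $T$ lie in $U_0$, take $U=U_0$. Otherwise $T$ has free
variables both inside and outside $U_0$, and so it straddles a proper ancestor
$U$ of $U_0$. By the choice of $U_0$, it is heavy at $U$.

\textbf{Case 2:} there is no such node. Since Split does not apply to $W$,
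there is a live clause $T$ such that neither $Q=T[\rho]|W'$ nor
$P=T[\rho]\setminus Q$ is known. But $T[\rho]$ is known. This must be due to a
clause of $\Phi_W$ with variables in both $W'$ and $W''$. Hence $T$ straddles a
node $U\supseteq W$, and by the case assumption it is heavy at $U$.
\end{proof}

The last rule tries probes above all inner cells at the same time.

\begin{description}
\item[Recurse.] For each inner cell, choose a node that contains it and has a
probe. Keep only the maximal chosen nodes, with one probe $\tau_U$ for each kept
node $U$. These nodes are disjoint, and each is a union of cells. Let $\tau$
be the union of their probes. Call \Solve{} with the assignment $\rho\cup\tau$,
the same cells, and the formulas $\Phi_W[\tau|W]$.

If the call returns a model, return it. Otherwise it returns a cell $W$ and a
refutation of $\Phi_W[\tau|W]$. Lift this to a derivation from $\Phi_W$ of a
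subclause of $\n\tau|W$, and add that subclause to $\Phi_W$.
\end{description}

The state passed to the call is valid. Indeed, suppose that $C$ is live under
$\rho\cup\tau$, and that $D\in\Phi_W$ is a subclause of $C[\rho]|W$. Then
$\tau|W$ does not satisfy $D$, and $D[\tau|W]$ is a subclause of
$C[\rho\cup\tau]|W$.

By Lemma~\ref{lem:probe}, some rule always applies. Whatever \Solve{} returns
is correct by construction, so it remains to count the steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Branching.} We claim that an invocation makes at most $b=8mn^2$
recursive calls. Its pair $(\rho,\WW)$ takes at most $2n$ values, since at most
$n$ literals are assigned and at most $n-1$ cells are split. While the pair
stays the same, so do the candidates, and known clauses stay known.

Consider a call that returns a refutation for the cell $W$. If $W$ lies in a
kept node $U$, then $\n\tau|W=\n{\tau_U}|W$, so the candidate $\n{\tau_U}$
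becomes known. Otherwise $\tau|W=\emptyset$, the new clause is $\bot$, and all
candidates become known. Either way a new candidate is known. Hence there are
at most $4mn$ calls for each value of the pair, which proves the claim.

\textbf{Depth.} Consider a chain of $j\geq1$ nested recursive calls. The last
one is made from a state with an inner cell $W$. Cells are only ever split, so
at each call of the chain, $W$ is contained in an inner cell, and therefore in
a kept node $U$. That call multiplies $|\BB_U(\rho)|$ by at most $17/18$.

Along the chain $\rho$ only grows, so none of these quantities ever increases.
By~\eqref{eq:range} and the bound on the number of inner nodes containing $W$,
\[
  j\leq\frac{3k\log(m+1)}{\log(18/17)}\cdot\frac{\log n}{\log(3/2)}\leq d.
\]

\textbf{Total.} There are at most $2b^d$ invocations. Lifting adds no
resolution steps, so new steps arise only in Propagate, at most $mn$ of them
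per invocation. The final refutation thus has length at most
$m+2mnb^d\leq b^{d+1}$.

All sets $\BB_U(\rho)$ can be listed in time $(m+1)^{O(k+1)}n^{O(1)}$, and
probes are found by trying all candidates. Everything else is polynomial in the
size of the stored derivations. This gives the running time.
\end{proof}

\section{Results}

We can now collect the consequences. The bounds on resolution length need only
the existence of a good vtree, whereas the algorithm must be given one. For the
classes of Example~\ref{ex:dense} any vtree will do. For chordal conflict graphs
a suitable vtree is computed in polynomial time from a clique tree, as in
Lemma~\ref{lem:tree}.

\begin{corollary}\label{cor:length}
Every unsatisfiable formula with $m$ clauses and link-width at most $k\geq1$
has a resolution refutation of length $m^{O(k\log^2m)}$.
\end{corollary}
\begin{proof}
We may assume $\bot\notin F$. Apply Theorem~\ref{thm:main} to a minimally
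unsatisfiable subformula, which has fewer variables than clauses~\cite{AL}.
\end{proof}

\begin{corollary}\label{cor:graphs}
Let $k\geq1$, and let $F=G\cup H_1\cup\dots\cup H_k$ be an unsatisfiable
formula with $m$ clauses, where the $H_i$ are hitting formulas on arbitrary
variables. Suppose that the conflict graph of $G$ has induced matching
treewidth at most $k$, or that the incidence graph of $G$ has sim-width at most
$k$. Then $h(F)\leq m^{O(k\log^2m)}$.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem:basic}(b), \ref{lem:tree}, and~\ref{lem:incidence}, the
link-width of $F$ is at most $2k$.
\end{proof}

The next statement mentions neither clashes nor graphs.

\begin{corollary}\label{cor:counting}
Let $F$ be an unsatisfiable formula with $m$ clauses, and let $S\geq2$. Suppose
that $F$ has a vtree such that, for every node $X$ and every $G\subseteq F$,
the matrix $M_X(G)$ has rank at most $S$ over some field, or its ones can be
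covered by at most $S$ all-one submatrices. Then
$h(F)\leq m^{O(\log S\log^2m)}$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:rank}, the vtree has width at most $\log S$.
\end{proof}

The hypothesis holds in each of the following situations.
\begin{itemize}
\item Every subformula, viewed as a $0/1$ function, is a linear combination of
at most $S$ indicator functions of subcubes. Each such indicator has rank one.
For hitting formulas this is Iwama's identity, with $S=m+1$.
\item Every subformula has an ordered binary decision diagram of size at most
$S$, in one common variable order. Take the vtree whose inner nodes are
prefixes of that order. Each matrix then has at most $S$ distinct rows.
\item Every subformula has a DNNF of size at most $s$, structured by one common
vtree. This gives covers of size $S=s^{O(1)}$ at all nodes of the
vtree~\cite{BCMS}.
\end{itemize}
Lemma~\ref{lem:rank} does not require unsatisfiability. So by
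Lemma~\ref{lem:basic}(b), the bound also holds for every unsatisfiable union of
such a formula with a hitting formula.

How much of our bound is necessary? Tseitin formulas show that the exponent
must grow linearly with $k$.

\begin{theorem}\label{thm:lower}
For all sufficiently large even $k$ and all $r\geq1$, there is an unsatisfiable
formula $F$ with $m=k2^{3r-1}$ clauses and link-width at most $k$ such that
$h(F)\geq(m/k)^{\Omega(k)}$.
\end{theorem}
\begin{proof}
Take a connected cubic expander on $k$ vertices. Every set of between $k/3$ and
$2k/3$ vertices has $\Omega(k)$ outgoing edges. Put $r$ variables on each edge.
Require the $3r$ variables around one vertex to have odd sum, and those around
every other vertex to have even sum. Each constraint is a hitting formula with
$2^{3r-1}$ clauses, so their unsatisfiable union has link-width at most $k$.

We use the method of Ben-Sasson and Wigderson~\cite{BW}. Measure a clause by
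the least number of constraints that imply it. Axioms have measure one, $\bot$
has measure $k$, and the measure is subadditive under resolution. Hence every
refutation contains a clause $C$ of measure between $k/3$ and $2k/3$. Let $A$
be a smallest set of vertices whose constraints imply $C$.

Suppose $C$ misses a variable on an edge that leaves $A$ at $v\in A$. Some
assignment falsifies $C$ and satisfies the constraints of $A\setminus\{v\}$. It
violates the constraint of $v$. Flipping the missing variable then satisfies
all constraints of $A$ and still falsifies $C$, which is impossible. So
$|C|=\Omega(kr)$.

If a formula has $n$ variables and clauses of size at most $w_0$, and every
refutation has a clause of size at least $w\geq w_0$, then every refutation has
length $2^{\Omega((w-w_0)^2/n)}$~\cite{BW}. With $n=3kr/2$ and $w_0=3r$, this is
$2^{\Omega(kr)}$.
\end{proof}

In particular, no bound of the form $f(k)\,m^{O(1)}$ is possible. For these
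parameters with $m\geq k^2$, the worst-case value of $\log h(F)$ lies between
$\Omega(k\log m)$ and $O(k\log^3m)$.

\section{Conclusion}

Hitting formulas owe their quasi-polynomial refutations to a property much
weaker than pairwise clashing. It is enough that the cuts of one vtree are
crossed only by small bundles. This property survives gluing along trees and
adding hitting formulas, and it holds whenever all subformulas have small rank
along that vtree. Read in reverse, our proofs show that every vtree of an
exponentially hard formula has a cut across which some subformula restricts to
a polynomially large instance of set disjointness.

Three questions remain. Can a vtree of nearly optimal width be found in
quasi-polynomial time when the link-width is bounded? Our refutations reuse
derived clauses; does bounded link-width also give quasi-polynomial tree-like
refutations, as it does for hitting formulas? Finally, does
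Corollary~\ref{cor:graphs} extend to conflict graphs of bounded sim-width?

\end{document}
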